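\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar x}
\newcommand{\pb}{\bar p}
\newcommand{\gb}{\bar g}
\newcommand{\dn}{\downarrow}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Robinson Stability of Split Constraint Systems\\ via a Rescaled Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} This paper gives a short proof of the theorem of Gfrerer and Mordukhovich that verifies {\em Robinson stability} of a parametric constraint system from first-order data when one subsystem is known to be stable. The parameter space is an arbitrary topological space and the constraint sets are arbitrary closed sets. After rescaling one block of constraints, we compare an approximate minimizer of the Euclidean residual with three kinds of test points. No multiplier rule, subdifferential calculus, or bounded multiplier property is needed. The same argument proves the second-order theorem of these authors.

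\section{Introduction and Discussion}

Consider a {\em parametric constraint system} written in two blocks,
\begin{equation}\label{system}
g(p,x)=\big(g_1(p,x),g_2(p,x)\big)\in C:=C_1\times C_2\subset\R^{l_1}\times\R^{l_2},
\end{equation}
where $x\in\R^n$, the parameter $p$ ranges over a topological space $P$, and $C_1,C_2$ are closed. Either block may be absent. Let $\Gamma(p)$ be the set of solutions $x$ of \eqref{system}, let $\Gamma_2(p)$ be that of the {\em subsystem} $g_2(p,x)\in C_2$, and fix $\pb\in P$ and $\xb\in\Gamma(\pb)$.

\begin{Definition}[Robinson stability]
System \eqref{system} is {\sc Robinson stable} at $(\pb,\xb)$ if, for some $\kappa\ge0$, the estimate
\[
\dist\big(x;\Gamma(p)\big)\le\kappa\dist\big(g(p,x);C\big)
\]
holds on a neighborhood of $(\pb,\xb)$. Here $\dist(x;\emptyset):=\infty$.
\end{Definition}

Robinson \cite{Rob76} obtained this estimate for convex cones $C$ under his constraint qualification. The main result of Gfrerer and Mordukhovich \cite[Theorem~3.5]{GM17} derives it, for general closed sets, from three conditions: approximate solvability of the linearized system, Robinson stability of the subsystem, and a directional condition on abnormal multipliers. For systems without parameters, conditions of the last kind go back to Gfrerer \cite{Gfr11} and Gfrerer and Klatte \cite{GK16}; see also \cite{GY17} for split systems.

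The proof in \cite{GM17} studies auxiliary programs with a slack variable in the first block, a tuned quadratic penalty, and the subsystem as a hard constraint. It verifies a constraint qualification for these programs, applies optimality conditions in terms of limiting normals, and bounds the resulting multipliers by a separate theorem. Bai and Ye \cite[Proposition~3.3]{BY23} use the same penalty technique for a directional version with finite-dimensional parameters and no splitting. We know of no other proof of the full theorem.

When there is {\em neither a parameter nor a splitting}, Benko, \v{C}ervinka, and Hoheisel \cite[Lemma~3.1 and Theorem~3.2]{BCH22} take a shorter route, and theirs is the argument closest to ours. They apply Ekeland's principle \cite{Eke74} to the residual $\dist(g(\cdot);C)$ and obtain a unit multiplier from a nearest point by subdifferential calculus. Ekeland's principle is also a standard tool for parametric error bounds; see Cuong and Kruger \cite{CK20}.

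Our observation is that this route reaches the full theorem with {\em no hard constraint at all}. Multiply the first block by a small constant. Then a move onto $\Gamma_2(p)$ removes the second block of the residual while changing the first block only slightly. At an approximate minimizer of the residual, the first block must therefore carry a fixed fraction of the total. Since the multiplier is the normalized residual vector, its first block cannot vanish in the limit.

Section~2 collects the definitions. Section~3 contains the proof of the first-order theorem, and Section~4 obtains the second-order theorem \cite[Theorem~4.3]{GM17} from the same construction. Section~5 compares the argument with the original one.

\section{Preliminaries from Variational Analysis}

All vector norms are Euclidean, and $^*$ denotes transposition. The {\em standing assumptions} are those of \cite{GM17}: for all $p$ near $\pb$ the mapping $g(p,\cdot)$ is continuously differentiable on a fixed neighborhood of $\xb$, and $g$ and $\nabla_xg$ are continuous at $(\pb,\xb)$. Put
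\[
\gb=(\gb_1,\gb_2):=g(\pb,\xb),\qquad A:=\nabla_xg(\pb,\xb).
\]

Let $\Omega\subset\R^d$ and $z\in\Omega$. The {\em contingent cone} $T_\Omega(z)$ consists of the limits of sequences $s_k$ such that $z+t_ks_k\in\Omega$ for some $t_k\dn0$. Its polar is the {\em regular normal cone} $\widehat N_\Omega(z)$. The {\em limiting normal cone in direction} $s$ (see \cite{Gfr13}) is
\[
N_\Omega(z;s):=\big\{\lambda\;\big|\;\exists\,t_k\dn0,\ s_k\to s,\ \lambda_k\to\lambda\ \text{ with }\ \lambda_k\in\widehat N_\Omega(z+t_ks_k)\big\},
\]
and $N_\Omega(z):=N_\Omega(z;0)$. Normal cones at points outside $\Omega$ are empty. If $c$ is a point of $C$ nearest to $y$, then $2\ip{y-c,c'-c}\le\norm{c'-c}^2$ for all $c'\in C$, and hence
\begin{equation}\label{prox}
y-c\in\widehat N_C(c).
\end{equation}
Varying one block at a time shows that the blocks of a regular normal to $C$ are regular normals to $C_1$ and $C_2$. Thus for $s=(s^1,s^2)$ we have
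\begin{equation}\label{product}
N_C(\gb;s)\subset N_{C_1}(\gb_1;s^1)\times N_{C_2}(\gb_2;s^2).
\end{equation}

Let $\zeta\colon P\to\R$ be continuous at $\pb$. The {\em image derivative} $D:={\rm Im}_\zeta D_pg(\pb,\xb)$ of \cite{GM17} is the closed cone generated by $0$ and all limits of $(g(p_k,\xb)-\gb)/\norm{g(p_k,\xb)-\gb}$ along sequences $p_k\in P$ with
\[
\gb\ne g(p_k,\xb)\to\gb,\qquad\nabla_xg(p_k,\xb)\to A,\qquad\zeta(p_k)\to\zeta(\pb).
\]
In \cite{GM17} the three errors are required to be less than $1/k$, which a subsequence always achieves.

\begin{Remark}[rescaling the first block]\label{scale}
Let $S(y^1,y^2):=(\alpha y^1,y^2)$ with $\alpha>0$, and replace $(g,C)$ by $(Sg,SC)$. The map $\Gamma$ and the subsystem stay the same, and $\dist(Sy;SC)$ lies between two fixed positive multiples of $\dist(y;C)$. By the definitions, $A$, $D$, and tangents to $C$ are multiplied by $S$, while normals are multiplied by $S^{-1}$. In particular, $A^*\lambda$ and the pairings of normals with directions are preserved. So this substitution affects neither the hypotheses nor the conclusions of the theorems below.
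\end{Remark}

\section{First-Order Verification of Robinson Stability}

The following is \cite[Theorem~3.5]{GM17}. There condition (c) is imposed on all $\lambda$ in the right-hand side of \eqref{product}, so the hypotheses of \cite{GM17} imply the ones stated here.

\begin{Theorem}[first-order conditions for split systems]\label{first}
Let $\zeta\colon P\to\R$ be continuous at $\pb$, let $D$ be the corresponding image derivative, and assume the following.

{\bf(a)} For every $v\in D$ and every sequence $t_k\dn0$ there is $\hat u\in\R^n$ with
\[
\liminf_{k\to\infty}\,\dist\big(\gb+t_k(v+A\hat u);C\big)/t_k=0.
\]

{\bf(b)} The subsystem $g_2(p,x)\in C_2$ is Robinson stable at $(\pb,\xb)$.

{\bf(c)} Whenever $(0,0)\ne(v,u)\in D\times\R^n$ and $v+Au\in T_C(\gb)$, we have
\[
\big[\lambda=(\lambda^1,\lambda^2)\in N_C(\gb;v+Au),\ A^*\lambda=0\big]\Longrightarrow\lambda^1=0.
\]
Then system \eqref{system} is Robinson stable at $(\pb,\xb)$.
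\end{Theorem}

\begin{proof}
Translate so that $\xb=0$ and $\gb=0$. By (b) and the standing assumptions, there are a neighborhood $V$ of $\pb$, a closed ball $B$ centered at $0$, and $\kappa,L>0$ such that for each $p\in V$ the mapping $g(p,\cdot)$ is continuously differentiable around $B$, the block $g_1(p,\cdot)$ is $L$-Lipschitz on $B$, and
\begin{equation}\label{sub}
\dist\big(x;\Gamma_2(p)\big)\le\kappa\dist\big(g_2(p,x);C_2\big)\quad\text{for all }x\in B.
\end{equation}
The rescaling in Remark~\ref{scale} multiplies $L$ by $\alpha$ and leaves $\kappa$ unchanged. We may thus assume that
\begin{equation}\label{small}
2\kappa L<1.
\end{equation}
Choose neighborhoods $V\supset V_1\supset V_2\supset\cdots$ of $\pb$ and $U_k\subset B$ of $0$ with
\begin{equation}\label{nbhd}
\norm{g(p,x)}+\norm{\nabla_xg(p,x)-A}+|\zeta(p)-\zeta(\pb)|<1/k\quad\text{on }V_k\times U_k.
\end{equation}
Supposing that Robinson stability fails, we construct a triple $(v,u,\lambda)$ violating (c).

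\medskip\noindent{\bf Step 1: the basic inequality.}
Since $g$ is continuous and vanishes at $(\pb,0)$, we can pick $(p_k,z_k)\in V_k\times B$ such that the residual $f_k:=\dist(g(p_k,\cdot);C)$ satisfies
\[
kf_k(z_k)<\dist\big(z_k;\Gamma(p_k)\big)\quad\text{and}\quad\norm{z_k}+kf_k(z_k)<1/k.
\]
Let $x_k$ minimize $f_k+\norm{\cdot-z_k}/k$ over the compact set $B$, and put $\delta_k:=f_k(x_k)$. Comparison with $z_k$ gives $k\delta_k+\norm{x_k-z_k}\le kf_k(z_k)$. Hence $x_k\to0$, $\delta_k\to0$, and $x_k\notin\Gamma(p_k)$. By minimality and the triangle inequality,
\begin{equation}\label{basic}
0<\delta_k\le f_k(x)+\norm{x-x_k}/k\quad\text{for all }x\in B.
\end{equation}
Take a point $c_k=(c_k^1,c_k^2)\in C$ nearest to $g(p_k,x_k)$ and set
\[
\lambda_k:=\big(g(p_k,x_k)-c_k\big)/\delta_k.
\]
This is a unit vector, and $\lambda_k\in\widehat N_C(c_k)$ by \eqref{prox}. Along a subsequence, $\lambda_k\to\lambda=(\lambda^1,\lambda^2)$. It remains to make three choices of $x$ in \eqref{basic}, all of which lie in $B$ for large $k$.

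\medskip\noindent{\bf Step 2: points near $x_k$ give $A^*\lambda=0$.}
The function $\norm{g(p_k,\cdot)-c_k}$ majorizes $f_k$. At $x_k$ it has the value $\delta_k>0$ and the gradient $\nabla_xg(p_k,x_k)^*\lambda_k$. Taking $x=x_k-\theta h$ in \eqref{basic} and letting $\theta\dn0$ therefore yields
\[
\ip{\nabla_xg(p_k,x_k)^*\lambda_k,h}\le\norm h/k\quad\text{for all }h\in\R^n.
\]
For each $j$, the pair $(p_k,x_k)$ eventually lies in $V_j\times U_j$. Thus $\nabla_xg(p_k,x_k)\to A$, and $A^*\lambda=0$.

\medskip\noindent{\bf Step 3: a solution of the subsystem gives $\lambda^1\ne0$.}
By \eqref{sub} there is $\tilde x_k\in\Gamma_2(p_k)$ with $\norm{\tilde x_k-x_k}\le2\kappa\delta_k$. Only the first block contributes to the residual at $\tilde x_k$, so
\[
f_k(\tilde x_k)\le\norm{g_1(p_k,\tilde x_k)-c_k^1}\le\delta_k\norm{\lambda_k^1}+2\kappa L\delta_k.
\]
Take $x=\tilde x_k$ in \eqref{basic}, divide by $\delta_k$, and pass to the limit. This gives $1\le\norm{\lambda^1}+2\kappa L$, and so $\lambda^1\ne0$ by \eqref{small}.

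\medskip\noindent{\bf Step 4: a solution of the linearized system gives the direction.}
The numbers $t_k:=\norm{(g(p_k,0),x_k)}$ tend to $0$. They are positive, since $t_k=0$ would imply $g(p_k,x_k)=0\in C$. Along a subsequence,
\[
t_k\dn0\quad\text{and}\quad\big(g(p_k,0),x_k\big)/t_k\to(v,u)\ne(0,0),
\]
where $v\in D$ by \eqref{nbhd}. For any $\xi_k\to0$ and any $j$, the segment $\{p_k\}\times[0,\xi_k]$ eventually lies in $V_j\times U_j$. The mean value inequality thus gives
\begin{equation}\label{linear}
g(p_k,\xi_k)=t_kv+A\xi_k+o(t_k)\quad\text{whenever }\xi_k=O(t_k).
\end{equation}
Let $\hat u$ be provided by (a) for $v$ and $(t_k)$. Taking $x=t_k\hat u$ in \eqref{basic}, we get along a further subsequence
\[
\delta_k\le\dist\big(t_k(v+A\hat u);C\big)+o(t_k)=o(t_k).
\]
Hence $c_k/t_k=(g(p_k,x_k)-\delta_k\lambda_k)/t_k\to v+Au$ by \eqref{linear}. Since $c_k\in C$ and $\lambda_k\in\widehat N_C(c_k)$, this shows that $v+Au\in T_C(0)$ and $\lambda\in N_C(0;v+Au)$. Together with Steps~2 and~3, it contradicts (c).
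\end{proof}

\section{Second-Order Verification of Robinson Stability}

Steps 1--3 used neither (a) nor (c). To obtain \cite[Theorem~4.3]{GM17}, it suffices to change the normalization in Step~4 and to add the Taylor expansion used in \cite{GM17}. For $z\in\Omega\subset\R^d$, $s\in T_\Omega(z)$, and $\lambda\in\R^d$, the {\em upper} and {\em lower curvatures} introduced there are
\begin{align*}
\overline\chi_\Omega(\lambda,z;s)&:=\lim_{\epsilon\dn0}\,\sup\Big\{\frac{\ip{\lambda,s'-s}}{t}\;\Big|\;0<t<\epsilon,\ \norm{s'-s}<\epsilon,\ z+ts'\in\Omega\Big\},\\
\underline\chi_\Omega(\lambda,z;s)&:=\lim_{\epsilon\dn0}\,\inf\Big\{\frac{\ip{\lambda,s'-s}}{t}\;\Big|\;0<t<\epsilon,\ \norm{s'-s}<\epsilon,\ \dist\big(\lambda;N_\Omega(z+ts')\big)<\epsilon\Big\}.
\end{align*}
The rescaling in Remark~\ref{scale} preserves these quotients and changes the tolerances only by fixed factors, so it preserves the limits.

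\begin{Theorem}[second-order conditions for split systems]\label{second}
Let $P\subset\R^m$, let $g$ be twice differentiable at $(\pb,\xb)$, and write $J:=\nabla g(\pb,\xb)$. Assume {\rm(b)} of Theorem~{\rm\ref{first}} and the following.

{\bf(a$'$)} For every $w\in T_P(\pb)$ and every sequence $t_k\dn0$ there is $\hat u\in\R^n$ with
\[
\liminf_{k\to\infty}\,\dist\big(\gb+t_kJ(w,\hat u);C\big)/t_k=0.
\]

{\bf(c$'$)} Whenever $(0,0)\ne(w,u)\in T_P(\pb)\times\R^n$ and $s:=J(w,u)\in T_C(\gb)$, we have $\lambda^1=0$ for every $\lambda\in N_C(\gb;s)$ satisfying $A^*\lambda=0$ and
\begin{equation}\label{curv}
\tfrac12\ip{\nabla^2\ip{\lambda,g}(\pb,\xb)(w,u),(w,u)}+\overline\chi_P\big(\nabla_pg(\pb,\xb)^*\lambda,\pb;w\big)\ge\underline\chi_C(\lambda,\gb;s).
\end{equation}
Then system \eqref{system} is Robinson stable at $(\pb,\xb)$.
\end{Theorem}

\begin{proof}
Suppose not, and translate so that $\pb$, $\xb$, and $\gb$ vanish. Follow the preceding proof through Step~3 with $\zeta(p):=\norm p$. Then $(p_k,x_k)\to(0,0)$, inequality \eqref{basic} holds, and $\lambda_k\to\lambda$ with $A^*\lambda=0$ and $\lambda^1\ne0$.

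Now put $t_k:=\norm{(p_k,x_k)}$, which is positive because $x_k\notin\Gamma(p_k)$. Along a subsequence, $t_k\dn0$ and $(w_k,u_k):=(p_k,x_k)/t_k\to(w,u)\ne(0,0)$ with $w\in T_P(0)$. Let $\hat u$ be provided by (a$'$). Taking $x=t_k\hat u$ in \eqref{basic}, we get along a further subsequence
\[
\delta_k\le\dist\big(t_kJ(w,\hat u);C\big)+o(t_k)=o(t_k).
\]
Hence $s_k:=c_k/t_k\to s:=J(w,u)$, so that $s\in T_C(0)$ and $\lambda\in N_C(0;s)$.

For large $k$ we have $\ip{\lambda,g(p_k,x_k)-c_k}=\delta_k\ip{\lambda,\lambda_k}>0$. Write $\mu:=\nabla_pg(0,0)^*\lambda$ and let $q$ be the first term in \eqref{curv}. Taylor's formula and $A^*\lambda=0$ give
\[
\frac{\ip{\lambda,s_k-s}}{t_k}\le\frac{\ip{\lambda,g(p_k,x_k)-t_ks}}{t_k^2}=q+\frac{\ip{\mu,w_k-w}}{t_k}+o(1).
\]
Since $\lambda_k\in N_C(t_ks_k)$, the lower limit of the left-hand side is at least $\underline\chi_C(\lambda,0;s)$. Since $t_kw_k\in P$, the upper limit of the right-hand side is at most $q+\overline\chi_P(\mu,0;w)$. Thus \eqref{curv} holds although $\lambda^1\ne0$, which contradicts (c$'$).
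\end{proof}

\section{Concluding Remarks}

Both theorems are due to Gfrerer and Mordukhovich, and several ingredients of our proof are also known. Step~1 is the usual finite-dimensional proof of Ekeland's principle \cite{HU83}, followed by the choice of multiplier made in \cite{BCH22}. The normalization and the comparison point in Step~4 follow \cite{GM17}. Small weights in product metrics are common in regularity theory (see, e.g., \cite{CK20}), and the balance \eqref{small} is in the spirit of Clarke's exact penalization \cite[Proposition~2.4.3]{Cla83}. The contribution here is to treat the subsystem by Step~3, inside a single Euclidean residual. Unlike the sum of the two distances, this residual is touched from above by a differentiable function at every infeasible point, even where one block is feasible.

As a result, four parts of the original proof are no longer needed.

{\bf(i)} There are no auxiliary programs constrained by the subsystem, so no metric subregularity of their constraints has to be verified.

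{\bf(ii)} The optimality conditions via limiting normals are replaced by the gradient of the Euclidean norm in Step~2.

{\bf(iii)} The multipliers are unit vectors by construction. This removes the appeal to the bounded multiplier property \cite[Theorem~3.3]{GM17} and to the normal cone calculus \cite[Lemma~2.1]{GM17} on which it rests.

{\bf(iv)} The estimate $\delta_k=o(t_k)$, whose counterparts in \cite{GM17} and \cite{BY23} require a chain of inequalities for the quadratic penalty, is a single substitution into \eqref{basic}.

\begin{thebibliography}{99}

\bibitem{BY23} K.~Bai and J.~J.~Ye, {\em Directional derivative of the value function for parametric set-constrained optimization problems}, arXiv:2311.03604, 2023.

\bibitem{BCH22} M.~Benko, M.~\v{C}ervinka, and T.~Hoheisel, {\em Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs}, Set-Valued Var. Anal., 30 (2022), pp.~143--177. Numbering as in arXiv:1906.08337.

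\bibitem{Cla83} F.~H.~Clarke, {\em Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{CK20} N.~D.~Cuong and A.~Y.~Kruger, {\em Uniform regularity of set-valued mappings and stability of implicit multifunctions}, arXiv:2001.07609, 2020.

\bibitem{Eke74} I.~Ekeland, {\em On the variational principle}, J. Math. Anal. Appl., 47 (1974), pp.~324--353.

\bibitem{Gfr11} H.~Gfrerer, {\em First order and second order characterizations of metric subregularity and calmness of constraint set mappings}, SIAM J. Optim., 21 (2011), pp.~1439--1474.

\bibitem{Gfr13} H.~Gfrerer, {\em On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs}, Set-Valued Var. Anal., 21 (2013), pp.~151--176.

\bibitem{GK16} H.~Gfrerer and D.~Klatte, {\em Lipschitz and H\"older stability of optimization problems and generalized equations}, Math. Program., 158 (2016), pp.~35--75.

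\bibitem{GM17} H.~Gfrerer and B.~S.~Mordukhovich, {\em Robinson stability of parametric constraint systems via variational analysis}, SIAM J. Optim., 27 (2017), pp.~438--465. Numbering as in arXiv:1609.02238.

\bibitem{GY17} H.~Gfrerer and J.~J.~Ye, {\em New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis}, SIAM J. Optim., 27 (2017), pp.~842--865.

\bibitem{HU83} J.-B.~Hiriart-Urruty, {\em A short proof of the variational principle for approximate solutions of a minimization problem}, Amer. Math. Monthly, 90 (1983), pp.~206--207.

\bibitem{Rob76} S.~M.~Robinson, {\em Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems}, SIAM J. Numer. Anal., 13 (1976), pp.~497--513.

\end{thebibliography}
\end{document}
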